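# Calibration Weighting with Exponentially Small Bias by Bayesian-Bootstrap Averaging of Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Summary**. Weights that balance $K$ functions of the covariates in a sample of size $N$ usually carry a bias of order $K/N$, which invalidates inference once $K$ reaches $\sqrt N$. We show that this bias can be removed to all orders while the weights stay positive and exactly balance the two treatment groups. Empirical likelihood weights are harmonic functions of the base weights, even when the latter are misspecified. Their average over the Bayesian bootstrap consequently estimates its population value with bias $O(e^{-cN/K})$, and is asymptotically linear for $K$ up to a constant multiple of $N/\log N$. We assume leverages of order $K$, population weights bounded above and below, and a finite fourth moment of the outcome. When the propensity score is linear in the balanced functions, this gives root-$N$ inference on the average treatment effect with no model for the outcome regression. No estimator can do so uniformly beyond a larger multiple of $N/\log N$. Without averaging, and for bounded outcomes, the exact limit for these weights is $N^{3/4}$, whereas three-way calibration with any smooth distance can fail at $\sqrt N$. We also give a consistent variance estimator, and a modification that has exact three-way balance and is efficient under a product condition on approximation errors.

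*Keywords*: Bayesian bootstrap; Empirical likelihood; Higher-order bias; Treatment effects; Wright–Fisher diffusion.

## 1. Introduction

Weighting is a common way of adjusting for confounders in observational studies. Calibration chooses the weights closest to uniform among those that equalize the means of selected functions of the covariates (Deville and Särndal, 1992; Hainmueller, 2012). The weights are computed without the outcomes, and their balance can be checked directly. Chan et al. (2016) proved that a large class of such estimators is globally efficient when the number $K$ of balanced functions grows slowly. Later efficiency results include those of Wang and Zubizarreta (2020) and Han and Ding (2026).

An analyst would like to balance many functions, because each omitted function can leave some confounding. However, the weight of a unit depends on that unit's own treatment, and depends nonlinearly on the treatments of the others. Both effects create bias that grows with $K$, and the bias depends on the distance used to define the weights. Chan et al. (2016, Section 7) left open the higher-order bias and optimality of their class. They pointed out that the known theory does not apply. Newey and Smith (2004) showed that empirical likelihood avoids several bias terms of order $1/N$, but assumed a fixed number of correctly specified moment conditions. Schennach (2007) allowed misspecification, again with a fixed number of conditions. In calibration the uniform base weights are misspecified and $K$ diverges.

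Most methods for large $K$ estimate the bias and subtract it. The jackknife of Cattaneo et al. (2019) allows $K$ of order $\sqrt N$. The corrected inverse probability weighted estimator of Su et al. (2023) allows a logistic model of dimension up to about $N^{2/3}$. Liu et al. (2017) reach $N$ divided by a power of $\log N$, using $U$-statistics of growing order. These corrections do not in general give positive, exactly balancing weights.

In this article we show that no estimate of the bias is needed. Our starting point is an exact identity. The empirical likelihood weights, viewed as functions of the base weights $q_1,\dots,q_N$, are annihilated by the operator $\sum_iq_i\,\partial^2/\partial q_i^2$. They are therefore martingales when the base weights follow a Wright–Fisher diffusion, as long as the solution remains regular. That diffusion carries the population to a random sample equipped with Bayesian bootstrap weights. Hence bootstrap-weighted empirical likelihood is unbiased, apart from an event of exponentially small probability.

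The identity leads to the following answer to the question of Chan et al. (2016). Suppose that the propensity score is linear in the balanced functions and bounded away from zero and one, that the leverages are $O(K)$, and that the outcomes are bounded but otherwise arbitrary.

| Estimator | Correctly centred root-$N$ inference |
|---|---|
| Three-way calibration, any smooth distance | can fail at $K\asymp N^{1/2}$ |
| Empirical likelihood balancing of the two groups | holds for $K=o(N^{3/4})$, can fail at $K\asymp N^{3/4}$ |
| Its Bayesian bootstrap average | holds for $K\le cN/\log N$ |
| Any estimator | can fail for $K\ge CN/\log N$ |

Section 2 defines the estimators and states these results. Section 3 treats variance estimation. Section 4 covers three-way balance, nonparametric propensity scores and other estimands. Section 5 contains some remarks, and the proofs are in the appendices.

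## 2. Point estimation

### 2.1. Notation and basic framework

We observe independent copies $Z_1,\dots,Z_N$ of $Z=(T,X,Y)\sim P$, where $T$ is a binary treatment and $Y=TY(1)+(1-T)Y(0)$. Write $\pi(x)=\mathbb P(T=1\mid X=x)$, $m_j(x)=\mathbb E\{Y(j)\mid X=x\}$ and $\tau=\mathbb E\{Y(1)-Y(0)\}$. The efficiency bound $V_{semi}$ (Hahn, 1998) is the variance of
$$\varphi_{eff}=\frac{T(Y-m_1)}{\pi}-\frac{(1-T)(Y-m_0)}{1-\pi}+m_1-m_0-\tau .$$

Let $u(X)\in\mathbb R^K$ be the functions to be balanced, with the constant function in their span. For a measure $Q$ we write $Qf=\int f\,dQ$. The empirical law is $P_N$, and $\|\cdot\|_p$ is the norm of $L^p(P)$. The law $P$ and the functions $u$ may change with $N$, while $\eta\in(0,1/2]$ is fixed.

**Assumption 1.** *Given $X$, the treatment $T$ is independent of $(Y(1),Y(0))$, and $\eta/2\le\pi\le1-\eta/2$.*

### 2.2. Averaged empirical likelihood weights

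Let $v(Z)\in\mathbb R^K$ and $y(Z)\in\mathbb R$ be given functions. For the average treatment effect we take
$$v=(2T-1)u(X),\qquad y=2(2T-1)Y. \tag{1}$$
Given a probability $Q=\sum_iq_i\delta_{Z_i}$ with positive base weights $q_i$, consider the problem
$$\text{maximize }\ \sum_iq_i\log p_i\quad\text{subject to}\quad\sum_ip_i=1,\qquad\sum_ip_iv(Z_i)=0. \tag{2}$$
If positive feasible weights exist, the solution is $p_i=q_i/\{1+\lambda^Tv(Z_i)\}$. The multiplier $\lambda=\lambda(Q)$ and the estimate $H(Q)$ satisfy
$$Q\Big(\frac{v}{1+\lambda^Tv}\Big)=0,\qquad H(Q)=Q\Big(\frac{y}{1+\lambda^Tv}\Big). \tag{3}$$
Feasibility does not depend on $q$. When it fails we set $p_i=0$ and $H=0$. The ordinary empirical likelihood estimator (Owen, 1988) is $\hat\theta_{EL}=H(P_N)$.

Now let $q_i=\omega_i/\sum_j\omega_j$, where the $\omega_i$ are independent standard exponential variables. This is the Bayesian bootstrap of Rubin (1981). Our estimator is
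$$\hat\theta=\mathbb E_\omega H(Q)=\sum_i\bar p_i\,y(Z_i),\qquad\bar p_i=\mathbb E_\omega p_i, \tag{4}$$
where $\mathbb E_\omega$ holds the data fixed. The constraints in (2) are linear, so averaging preserves them. Under (1), whenever the problem is feasible, the weights $2\bar p_i$ are positive, sum to one in each group, and give both groups the same mean of $u$.

### 2.3. Related estimators

The three-way calibration estimator of $\mathbb EY(1)$ in Chan et al. (2016) is
$$\hat\mu_\rho=P_N\{T\rho'(\lambda^Tu)Y\},\qquad\text{where }\ P_N[\{T\rho'(\lambda^Tu)-1\}u]=0, \tag{5}$$
and the concave function $\rho$ represents the distance. It matches each group to the combined sample. Problem (2) instead matches the groups to each other, as in Imai and Ratkovic (2014).

Under (1), the first equation in (3) is also the likelihood equation of the linear probability model $\pi=(1+\lambda^Tu)/2$. Thus $\hat\theta_{EL}$ is an identity-link analogue of the estimator of Hirano et al. (2003). Random exponential weighting of a likelihood goes back to Newton and Raftery (1994), and Chamberlain and Imbens (2003) applied the Bayesian bootstrap to moment models. The average (4) is a form of bagging (Breiman, 1996; Clyde and Lee, 2001). Those authors were concerned with posterior approximation or variance reduction. We are not aware of earlier work showing that such an average removes bias to all orders.

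### 2.4. A harmonic identity

Equations (3) make sense for unnormalized $Q$. Then $\lambda$ is homogeneous of degree zero in $q$, and $H$ is homogeneous of degree one.

**Theorem 1.** *Let $Q=\sum_iq_i\delta_{z_i}$ with $q_i\ge0$ and $Q(vv^T)$ nonsingular. Suppose that (3) has a solution with $1+\lambda^Tv(z_i)>0$ for all $i$. Then*
$$\sum_iq_i\frac{\partial^2\lambda}{\partial q_i^2}=0,\qquad\sum_iq_i\frac{\partial^2H}{\partial q_i^2}=0 .$$

When $Qv=0$, this is the cancellation behind the bias formula of Newey and Smith (2004). Theorem 1 does not require $Qv=0$. The cancellation therefore holds along a whole path of base measures, and this is what controls the bias at every order.

### 2.5. Large sample properties of the averaged estimator

**Assumption 2.** *The matrix $P(vv^T)$ is nonsingular, and $v^T\{P(vv^T)\}^{-1}v\le\zeta^2$ almost surely.*

**Assumption 3.** *There is $\lambda^*$ such that $a^*=1+\lambda^{*T}v$ satisfies $\eta\le a^*\le1/\eta$ almost surely and $P(v/a^*)=0$.*

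The leverage bound $\zeta^2$ is at least $K$. It is $O(K)$ for splines, wavelets and trigonometric series when the covariate density is bounded above and below. It is also $O(K)$ for bounded covariates whose second moment matrix has eigenvalues bounded away from zero.

Under (1), Assumption 3 says that the population fit $\pi_K=(1+\lambda^{*T}u)/2$ lies in $[\eta/2,1-\eta/2]$. If $\pi$ is in the span of $u$, this follows from Assumption 1, with $\pi_K=\pi$.

Put $w^*=1/a^*$ and $e^*=y-\beta^{*T}v$, where $\beta^*$ minimizes $P\{w^{*2}(y-\beta^Tv)^2\}$. Define
$$\theta_K=P(w^*y),\qquad\varphi=w^*e^*-\theta_K,\qquad V_K=P\varphi^2,\qquad\kappa=N/\zeta^2 .$$
Our main result is a finite sample bound.

**Theorem 2.** *There are constants $c_1,C_1>0$, depending only on $\eta$ and with $c_1C_1\ge3$, for which the following holds. Suppose that Assumptions 2 and 3 hold, $\|y\|_4<\infty$, $N\ge2$ and $\kappa\ge C_1\log N$. Then (2) is feasible with probability at least $1-C_1e^{-c_1\kappa}$, and*

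*(a)* $\ |\mathbb E\hat\theta-\theta_K|\le C_1\|y\|_4\,e^{-c_1\kappa}$;

*(b)* $\ \mathbb E(\hat\theta-\theta_K-P_N\varphi)^2\le\mathbb E\{H(Q)-\theta_K-Q\varphi\}^2\le C_1\Big(\dfrac{\|y\|_2^2}{N\kappa}+\|y\|_4^2\,e^{-c_1\kappa}\Big)$,

*where $Q$ is one Bayesian bootstrap draw.*

The average of any finite number of draws has the same expectation as $\hat\theta$. Part (a) therefore also applies to the Monte Carlo version of (4).

**Corollary 3.** *Take (1). Suppose that Assumptions 1 and 2 hold, $\pi$ is in the span of $u$, $\kappa\ge C_1\log N$, $\|Y\|_4=O(1)$ and $\liminf V_K>0$. Then $\mathbb E\hat\theta-\tau=O(e^{-c_1\kappa})$ and $\sqrt{N/V_K}\,(\hat\theta-\tau)\xrightarrow{d}\mathcal N(0,1)$, where*
$$V_K=V_{semi}+\min_\gamma\mathbb E\left[\frac{\{(1-\pi)m_1+\pi m_0-\gamma^Tu\}^2}{\pi(1-\pi)}\right].$$

Validity needs no approximation of $m_0$ or $m_1$. Efficiency needs only that the last term tends to zero, at any rate. When $\zeta^2=O(K)$, the permitted range of $K$ is the best possible up to a constant factor.

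**Theorem 4.** *There is an absolute constant $C_2$ such that, if $C_2N/\log N\le K\le N$, every sequence of estimators $\hat\tau$ satisfies*
$$\liminf_{N\to\infty}\ \sup_P\ \mathbb P(|\hat\tau-\tau|>N^{-1/4})\ge1/2 .$$
*Here $X$ takes $K$ values and $u$ is the vector of their indicators. The supremum is over laws with binary outcomes that satisfy Assumptions 1–3 with $\eta=1/2$ and $\zeta^2\le4K/3$.*

### 2.6. Higher-order bias without averaging

For the negative statements we use the following *stratified design*. There are $K/2$ equally likely strata, where $K$ is even. Within each stratum a covariate $x$ is uniform on $\{-1,0,1\}$, and the functions $1$ and $x$ are balanced. The outcomes are $Y(1)=1\{x=0\}$ and $Y(0)=0$. Here $\zeta^2=5K/4$.

**Theorem 5.** *Fix $\epsilon>0$.*

*(a) Let $\rho$ be smooth on an open interval, with $\rho''<0$ and with $\rho'>1$ somewhere. There are a constant $b\ne0$ and a propensity score $\pi(x)\in(0,1)$ in the stratified design, both linear in $u$ and of the form $1/\rho'(\lambda^Tu)$, such that for $K\le N^{1-\epsilon}$,*
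$$\hat\mu_\rho-\mathbb EY(1)=\{b+o_p(1)\}K/N+O_p(N^{-1/2}).$$
*The propensity score can be taken constant unless $1/\rho'$ is affine on $\{\rho'>1\}$, which is the case of empirical likelihood.*

*(b) Under Assumptions 2 and 3, if $y$ is uniformly bounded and $\zeta^2=o(N^{3/4})$, then*
$$\hat\theta_{EL}=\theta_K+P_N\varphi+o_p(N^{-1/2}).$$

*(c) In the stratified design with (1), $\pi=1/2$ and $K\le N^{1-\epsilon}$,*
$$\hat\theta_{EL}-\tau=\{1/12+o_p(1)\}K^2/N^2+O_p(N^{-1/2}).$$

Thus the choice of distance and the choice of target both affect the bias of order $K/N$. Once that term has been removed, averaging removes all the remaining orders.

## 3. A nonparametric variance estimator

The draws used to compute $\hat\theta$ also give its standard error. Define
$$\hat V=(N+1)\,\mathrm{Var}_\omega\{H(Q)\}.$$

**Theorem 6.** *Under Assumptions 2 and 3, if $\kappa\ge C_1\log N$ and $\|y\|_4=O(1)$, then $\hat V-V_K\xrightarrow{p}0$.*

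In the setting of Corollary 3, the interval $\hat\theta\pm z_{\alpha/2}(\hat V/N)^{1/2}$ therefore has asymptotic coverage $1-\alpha$. No outcome regression has to be fitted.

## 4. Related estimation problems

### 4.1. Three-way balance and global efficiency

When $\pi$ is outside the span of $u$, the value $\theta_K$ can differ from $\tau$. Restoring three-way balance reduces this error to a product of two approximation errors. We use cross-fitting, in the spirit of Newey and Robins (2018).

Take $N$ even and split the sample into halves $A$ and $B$. Compute $\bar p_i$ from (1) and (4) separately in each half. For $j=0,1$ let
$$\Delta_j^A=\sum_{i\in A}\{2\bar p_i1(T_i=j)-2/N\}u(X_i),\qquad S_j^B=\sum_{i\in B,\ T_i=j}u(X_i)u(X_i)^T .$$
A unit $i\in B$ with $T_i=j$ receives the weight
$$\tilde p_i=\bar p_i-\tfrac12u(X_i)^T(S_j^B)^{-1}\Delta_j^A,$$
and the weights in $A$ are defined symmetrically. Then $\sum_{T_i=j}\tilde p_iu(X_i)=P_Nu$ for both groups. We do not claim that these modified weights are positive. Let $\tilde\tau=\sum_i(2T_i-1)\tilde p_iY_i$.

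Let $d_\pi$ be the $L^2(P)$ distance from $\pi$ to the span of $u$, and let $d_m$ be the larger of the corresponding distances for $m_0$ and $m_1$.

**Theorem 7.** *Suppose that Assumptions 1–3 hold, $\kappa\ge2C_1\log N$, $\|Y\|_4=O(1)$, and $\mathrm{Var}(Y\mid T,X)$ is uniformly bounded. If $d_\pi\to0$, $d_m\to0$ and $\sqrt N\,d_\pi d_m\to0$, then*
$$\tilde\tau-\tau=P_N\varphi_{eff}+o_p(N^{-1/2}).$$

For example, let $X$ have a density bounded above and below on $[0,1]^r$. Let $\pi$ and the $m_j$ be Hölder of orders $s>0$ and $t>0$. Take piecewise polynomials of a fixed degree at least $\max(s,t)$ on a regular grid, with $K\asymp N/\log^2N$. Under Assumption 1 and the moment conditions, Theorem 7 applies whenever $s+t>r/2$. That threshold is already known to be attainable (Liu et al., 2017). Chan et al. (2016) assumed $s>13r$ and $t>3r/2$.

### 4.2. Known population totals

Suppose that a sample from $P$ is calibrated to the known mean $b$ of nonconstant functions $u$ under a target law $F$. Take $v=u-b$ and $y=Y$. If $dP/dF$ is affine in $u$ and bounded above and below, then it equals $a^*$ and $\theta_K=\mathbb E_FY$. Theorems 2 and 6 apply under their remaining conditions. This includes independent sampling from $F$ itself.

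### 4.3. Multiple treatment groups

With groups $0,\dots,J-1$, let $v$ stack the vectors $\{1(T=j)-1(T=0)\}u(X)$ for $j\ge1$, and let $y=J\{1(T=j)-1(T=l)\}Y$. Suppose that treatment is unconfounded and that the group probabilities $\pi_j$ are linear in $u$ and bounded below. Then $a^*=J\pi_T(X)$ and $\theta_K=\mathbb E\{Y(j)-Y(l)\}$, so the same theorems apply.

## 5. Discussion

Calibration distances agree to first order when few moments are balanced, but they differ greatly when many are. The special position of empirical likelihood comes from Theorem 1. The exponential distribution enters because it is the one produced by the diffusion for which these weights are harmonic.

The results have limits. They need bounded leverage and bounded population weights. The exponential bias bound concerns $\theta_K$, which we identify with the treatment effect under a linear propensity model. For other propensity scores the approximation error must be controlled, as in Theorem 7. We have not optimized the constants or studied finite sample performance numerically.

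## A. Derivatives of the weights

In the proofs we normalize $P(vv^T)=I$, so that $|v|\le\zeta$. This does not change the weights. The constants $c,C>0$ may change from line to line. In Appendices A and B they depend only on $\eta$.

At a measure $Q$ as in Theorem 1, write $a=1+\lambda^Tv$, $w=1/a$ and
$$\Sigma=Q(w^2vv^T),\quad k(z,z')=v(z)^T\Sigma^{-1}v(z'),\quad\beta=\Sigma^{-1}Q(w^2vy),\quad e=y-\beta^Tv .$$
The solution is locally smooth in $q$, by the implicit function theorem. For any quantity $F(Q)$, let $F_z^{(j)}$ be the $j$th derivative of $F(Q+\epsilon\delta_z)$ at $\epsilon=0$.

*Proof of Theorem 1.* Let $W=wQ$ be the weighted measure. Define signed measures $\Xi_z^{(j)}$ by
$$W_z^{(j)}=-w^2a_z^{(j)}Q+\Xi_z^{(j)} .$$
Differentiating $Wv=0$ and $H=Wy$ gives
$$\lambda_z^{(j)}=\Sigma^{-1}\Xi_z^{(j)}v,\qquad a_z^{(j)}(z')=\Xi_z^{(j)}k(z',\cdot),\qquad H_z^{(j)}=\Xi_z^{(j)}e. \tag{6}$$
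We have $\Xi_z^{(1)}=w(z)\delta_z$, so $a_z^{(1)}=w(z)k(\cdot,z)$. A second differentiation gives
$$\Xi_z^{(2)}=2w^3\,w(z)^2k(\cdot,z)^2\,Q-2w(z)^3k(z,z)\,\delta_z. \tag{7}$$
By the definition of $\Sigma$,
$$\int w(z)^2k(z',z)^2\,Q(dz)=k(z',z'). \tag{8}$$
Hence $\int\Xi_z^{(2)}Q(dz)$ is the zero measure, and (6) gives the result. ∎

**Lemma 1.** *Let $Q$ be a probability with $|v|\le\zeta$ and $Q(vv^T)\succeq I/2$. Let $a^\circ=1+\lambda^{\circ T}v$ take values in $[\eta,1/\eta]$, and put $g=|Q(v/a^\circ)|$. If $\zeta g\le c$, then (3) has a solution with $|\lambda-\lambda^\circ|\le Cg$ and $|a-a^\circ|\le C\zeta g$.*

*Proof.* On the ball $|\lambda-\lambda^\circ|\le\eta/(2\zeta)$, the function $Q\log(1+\lambda^Tv)$ has Hessian at most $-cI$. Its gradient at the centre has length $g$. Its maximizer over the ball is therefore within $Cg$ of the centre, and is interior when $\zeta g$ is small enough. ∎

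We use two standard inequalities.

* *Matrix Bernstein* (Tropp, 2012, Theorem 6.2). Let $A_1,\dots,A_n$ be independent, centred, symmetric $K\times K$ matrices with $\mathbb E(\pm A_i)^p\preceq\frac12p!\,b^{p-2}\sigma^2I$ for all $p\ge2$. Then $\mathbb P(\|\sum A_i\|\ge x)\le2K\exp\{-x^2/(2n\sigma^2+2bx)\}$. This applies to $vv^T-I$ and to $\omega(vv^T-I)$, with $b=\zeta^2$ and $\sigma^2=2\zeta^2$.
* *Freedman's inequality* (Freedman, 1975). A martingale with jumps bounded by $b$ and predictable variation at most $V$ moves a distance $x$ from its start with probability at most $2\exp\{-x^2/(2V+2bx)\}$. For a continuous martingale the bound holds with $b=0$.

## B. Proofs for the averaged estimator

### B.1. A diffusion ending at the Bayesian bootstrap

Let $q(t)$ be the Wright–Fisher diffusion on the probability simplex in $\mathbb R^M$, with generator
$$\mathcal A=\sum_{i,j}(q_i\delta_{ij}-q_iq_j)\,\partial_i\partial_j .$$
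Its coordinates are continuous nonnegative martingales, so a coordinate that reaches zero stays there. For smooth $F$, the quadratic variation of $F(q(t))$ grows at a rate at most $2\sum_iq_i(\partial_iF)^2$. If $F$ is homogeneous of degree zero or one, Euler's relation gives
$$\mathcal AF=\sum_iq_i\,\partial_i^2F. \tag{9}$$

Let $\mu_n$ be the uniform law on a uniformly chosen face with $n$ vertices. The next lemma is classical (Littler, 1975; see also Ethier and Griffiths, 1993). We include a proof.

**Lemma 2.** *Start the diffusion from $\mu_M$, and let $\sigma$ be the first time at which only $N<M$ coordinates are positive. Then $q(\sigma)\sim\mu_N$ and $\mathbb P(\sigma>2/N)\le e^{-N/6}$.*

*Proof.* We first check that, on polynomials,
$$\mu_n\mathcal A=n(n-1)(\mu_{n-1}-\mu_n). \tag{10}$$
It suffices to work on one face with $n$ vertices. Let $F$ be a monomial of degree $d$ involving $p$ of its variables, with mean $\bar F$ on the face. By the Dirichlet moment formula, $\mathcal AF$ has mean $\{nd-p(n+d-1)\}\bar F$. The mean of $F$ over the facets is $(n-p)(n+d-1)\bar F/\{n(n-1)\}$. These two expressions give (10).

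The generator preserves the polynomials of degree at most $d$. Hence (10) shows that, from the initial law $\mu_n$, the law of $q(t)$ is a mixture of $\mu_1,\dots,\mu_n$ with weight $e^{-n(n-1)t}$ on $\mu_n$. If $\sigma'$ is the time of the next loss of a coordinate, then
$$\mathbb P\{q(t)\in\cdot\,,\ \sigma'>t\}=e^{-n(n-1)t}\mu_n .$$
Thus $\sigma'$ is exponential with rate $n(n-1)$, and by the Markov property it is independent of $q(\sigma')$. Dynkin's formula and (10) give
$$\mathbb EF(q(\sigma'))=\mu_nF+\mu_n\mathcal AF/\{n(n-1)\}=\mu_{n-1}F.$$

By the strong Markov property, $q(\sigma)\sim\mu_N$ and $\sigma$ is a sum of independent exponential variables with rates $n(n-1)$, $N<n\le M$. Since $-\log(1-x)\le4x/3$ on $[0,1/4]$, we obtain $\mathbb Ee^{N^2\sigma/4}\le e^{N/3}$. Markov's inequality finishes the proof. ∎

### B.2. Proof of Theorem 2

Put $M=\lceil e^{c_0\kappa}\rceil$, with $c_0>0$ chosen in Step 2. By taking $C_1$ large we may assume that $M\ge N^{16}$ and $M^{-1/4}\le\eta/4$. We may also absorb fixed powers of $N$ into factors $e^{-c\kappa}$. Note that $\zeta^2\le N$ and $\kappa\le N$.

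Draw $Z_1,\dots,Z_M$ independently from $P$, and run the diffusion of Lemma 2 independently of them. Put $Q_t=\sum_{i\le M}q_i(t)\delta_{Z_i}$, and include all the $Z_i$ in the initial sigma-field. By Lemma 2, $Q_\sigma$ has the law of one Bayesian bootstrap draw from a sample of size $N$. For each $f$, the process $Q_tf$ is a martingale. If $Pf=0$, then
$$\mathbb E|Q_0f|^2=\frac{2P|f|^2}{M+1},\qquad\mathbb E|Q_\sigma f|^2=\frac{2P|f|^2}{N+1}. \tag{11}$$

*Step 1: a regular region.* Let $\mathcal G$ be the set of $q$ for which $\|Q(vv^T)-I\|<1/2$ and (3) has a solution with $\max_{i\le M}|a-a^*|(Z_i)<\eta/2$. This solution is unique by strict concavity. By compactness and the implicit function theorem, $\mathcal G$ is relatively open and the solution extends smoothly to a neighbourhood of its closure. On that closure, $cI\preceq\Sigma\preceq CI$ and $k(z,z)\le C\zeta^2$.

Let $\mathcal E$ be the event that $q(0)\in\mathcal G$ and $\max_i|a-a^*|(Z_i)\le M^{-1/4}$ at time zero. Lemma 1, (11) and Chebyshev's inequality give
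$$\mathbb P(\mathcal E^c)\le C\zeta^4M^{-1/2}\le CM^{-1/4}.$$
Let $\vartheta$ be the minimum of $\sigma$, $2/N$ and the exit time from $\mathcal G$. Write $\mathbb E'$ for expectation restricted to $\mathcal E$.

*Step 2: the diffusion stays in the region.* Let $D_t=\|Q_t(vv^T)-I\|$, which is at most $\zeta^2$. Doob's inequality for the submartingale $(D_t-1/4)_+$ gives
$$\mathbb P\Big(\sup_{t\le\sigma}D_t\ge1/2\Big)\le4\zeta^2\,\mathbb P(D_\sigma>1/4)\le Ce^{-c\kappa}.$$
The last bound follows from the matrix Bernstein inequality and $\mathbb P(\sum_{i\le N}\omega_i<N/2)\le e^{-cN}$.

By Theorem 1, (9) and Itô's formula, each $a(Z_i)$ is a martingale up to time $\vartheta$ on $\mathcal E$. By (8), its quadratic variation grows at a rate at most $2k(Z_i,Z_i)$, and so totals at most $C/\kappa$. It therefore moves by $\eta/4$ with probability at most $2e^{-c'\kappa}$, where $c'$ does not depend on $c_0$. Choose $c_0=c'/2$ and take a union bound over $i\le M$.

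Let $\mathcal B$ be the event that $\mathcal E$ fails, or $\sigma>2/N$, or $q(t)$ leaves $\mathcal G$ by time $\sigma$. We have shown that
$$\mathbb P(\mathcal B)\le Ce^{-c\kappa}. \tag{12}$$
Outside $\mathcal B$, problem (2) is feasible for $Q_\sigma$ and $\vartheta=\sigma$.

*Step 3: the bias.* Put $R(Q)=H(Q)-Q(w^*e^*)$. For a probability $Q$ this equals $H(Q)-\theta_K-Q\varphi$. On the closure of $\mathcal G$, the equation $Q(wv)=0$ gives $R(Q)=Q\{(w-w^*)e^*\}$. Since $\|e^*\|_2\le C\|y\|_2$,
$$\mathbb E'R(Q_0)^2\le CM^{-1/2}\|y\|_2^2,\qquad\mathbb E'R(Q_\vartheta)^2\le C\|y\|_2^2 .$$
Also $|e^*|\le|y|+C\zeta\|y\|_2$, and $|H(Q_\sigma)|$ is at most the largest of $N$ values of $|y|$. Hence $\{\mathbb ER(Q_\sigma)^4\}^{1/4}\le CN\|y\|_4$.

By Theorem 1, $R(Q_{t\wedge\vartheta})$ is a martingale on $\mathcal E$, so $\mathbb E'R(Q_\vartheta)=\mathbb E'R(Q_0)$. Therefore
$$|\mathbb E\hat\theta-\theta_K|=|\mathbb ER(Q_\sigma)|\le\mathbb E'|R(Q_0)|+\mathbb E'\{|R(Q_\vartheta)|1_{\mathcal B}\}+\mathbb E\{|R(Q_\sigma)|1_{\mathcal B}\}.$$
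Part (a) follows from (12) and the Cauchy–Schwarz inequality.

*Step 4: the remainder.* By (6), the first derivative of $R$ is
$$we-w^*e^*=(w-w^*)e^*-w(\beta-\beta^*)^Tv,\qquad\beta-\beta^*=\Sigma^{-1}Q(w^2e^*v).$$
Put $L(Q)=Q\{(a-a^*)^2e^{*2}\}$. On $\mathcal G$ we have $|Q(fv)|^2\le\frac32Qf^2$ for every $f$, and so
$$Q(we-w^*e^*)^2\le C\{L(Q)+|Q(w^{*2}e^*v)|^2\}. \tag{13}$$
Since $P(w^{*2}e^*v)=0$, optional stopping and (11) bound the expectation of the last term at time $t\wedge\vartheta$ by $C\|y\|_2^2/\kappa$.

The function $L$ is homogeneous of degree one. Theorem 1, (8) and (9) give
$$\mathcal AL=\int\{2+4w(a-a^*)\}(z)\,k(z,z)\,e^*(z)^2\,Q(dz)\le C\zeta^2Q(e^{*2}).$$
By Dynkin's formula, $\mathbb E'L(Q_{t\wedge\vartheta})\le C(M^{-1/2}+\zeta^2/N)\|y\|_2^2$. Now apply the Itô isometry, integrating (13) over a time interval of length at most $2/N$. This yields
$$\mathbb E'R(Q_\vartheta)^2\le C\|y\|_2^2/(N\kappa).$$
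By (12) and the fourth moment bound, $\mathcal B$ contributes at most $C\|y\|_4^2e^{-c\kappa}$ to $\mathbb ER(Q_\sigma)^2$. This proves the second inequality in (b). The first is Jensen's inequality, because $\mathbb E_\omega Q=P_N$. ∎

### B.3. Proofs of Corollary 3 and Theorem 6

When $\|y\|_4=O(1)$, Theorem 2 gives $N\,\mathbb ER(Q)^2\to0$. Moreover $|\beta^*|=O(1)$, so $P\varphi^4=O(\zeta^2)=o(N)$. Thus the sample variance of $\varphi$ is $V_K+o_p(1)$, and Lyapunov's theorem applies when $V_K$ is bounded below.

The sample variance of $\varphi$ equals $(N+1)\mathrm{Var}_\omega(Q\varphi)$. The triangle inequality for conditional standard deviations now proves Theorem 6.

In Corollary 3, $a^*=2\pi$ for treated units and $a^*=2(1-\pi)$ for controls. Hence $\theta_K=\tau$ and
$$\varphi=\varphi_{eff}+\frac{T-\pi}{\pi(1-\pi)}\{(1-\pi)m_1+\pi m_0-\beta^{*T}u/2\}.$$
The two terms are uncorrelated, and $\beta^*$ minimizes the variance. This gives the formula for $V_K$. ∎

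## C. Proof of Theorem 5

### C.1. Part (b)

**Lemma 3.** *Let $Q$ have mass at most one, $I/4\preceq Q(vv^T)\preceq2I$ and $|a-a^*|\le\eta/2$ at its atoms. Let $y$ be bounded. For $1\le j\le5$,*
$$|a_z^{(j)}(z')|\le C\zeta^{2j},\qquad\int a_z^{(j)}(z')^2\,Q(dz)+\int a_z^{(j)}(z')^2\,Q(dz')\le C\zeta^{4j-2},$$
$$|H_z^{(j)}|\le C\zeta^{2j-1},\qquad\int(H_z^{(j)})^2\,Q(dz)\le C\zeta^{4j-4}.$$

*Proof.* We show by induction that
$$|\Xi_z^{(j)}|\text{ has mass at most }C\zeta^{2j-2},\qquad\int|\Xi_z^{(j)}|\,Q(dz)\le C\zeta^{2j-2}Q. \tag{14}$$
This is clear for $j=1$.

Given (14), the Cauchy–Schwarz inequality yields $\int(\Xi_z^{(j)}f)^2Q(dz)\le C\zeta^{4j-4}Qf^2$ for every $f$. We also have $|k|\le C\zeta^2$, $Qk(z,\cdot)^2\le C\zeta^2$, $|e|\le C\zeta$ and $Qe^2\le C$. With (6), these give all the stated bounds at order $j$. Minkowski's inequality is used for the integral over $z'$.

For the induction step, the chain rule gives $\Xi_z^{(j)}=\xi_zQ+j\,w_z^{(j-1)}(z)\delta_z$ when $j\ge2$. Here $\xi_z$ is a sum of bounded multiples of products of at least two factors $a_z^{(i)}$, whose orders sum to $j$. Bound two factors in $L^2$ and the others uniformly. The integral of $|\xi_z(z')|$ in either variable is then at most $C\zeta^{2j-2}$. The coefficient of $\delta_z$ obeys the same bound, which proves (14). ∎

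Take $M=N^4$ observations and delete them one at a time, uniformly at random. Let $P_n$ be the empirical law of the $n$ that remain. Given the past, the next deleted point $z$ has law $P_n$, and
$$P_{n-1}=\frac n{n-1}\Big(P_n-\frac{\delta_z}n\Big). \tag{15}$$
Stop when $n=N$, or $\|P_n(vv^T)-I\|\ge1/2$, or $\max_{i\le M}|a-a^*|(Z_i)\ge N^{-1/16}$.

By the matrix Bernstein inequality and a union bound over $n$, the second event has probability $o(1)$. At $n=M$, Lemma 1 gives $\max|a-a^*|=O_p(1/N)$, and hence $R(P_M)=O_p(1/N)$. Before stopping, one deletion changes $a$ and the Gram matrix by $O(\zeta^2/n)=o(1)$. Thus the solution continues along the segment from $P_n$ to $P_n-\delta_z/n$, and Lemma 3 applies on it.

Expand the increment of $a(Z_i)$ to order four, with remainder $O(\zeta^{10}/n^5)$. The first-order term has conditional mean zero by (3), and the second-order term has conditional mean zero by Theorem 1. By Lemma 3, the conditional means have absolute sum at most
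$$C\sum_{n>N}(\zeta^5/n^3+\zeta^{10}/n^5)=O(N^{-1/8}).$$
The increments and their total conditional variance are $O(\zeta^2/N)=O(N^{-1/4})$. By Freedman's inequality, the third stopping event has probability at most $2M\exp(-cN^{1/8})+o(1)$.

Since $R$ is homogeneous of degree one, (15) gives
$$R(P_{n-1})-R(P_n)=\frac{R-R_z^{(1)}}{n-1}+\frac n{n-1}\Big\{\sum_{j=2}^4\frac{H_z^{(j)}}{j!\,(-n)^j}+O\Big(\frac{\zeta^9}{n^5}\Big)\Big\}.$$
The first term has conditional mean zero by Euler's relation, and so does the term $j=2$ by Theorem 1. The total drift is therefore $O(\zeta^4/N^2+\zeta^9/N^4)=o(N^{-1/2})$.

By (13) and Lemma 3, the conditional second moment of an increment is at most
$$Cn^{-2}\{N^{-1/8}P_n(e^{*2})+|P_n(w^{*2}e^*v)|^2+\zeta^4/n^2+\zeta^{18}/n^8\}.$$
Its expectation, summed over $n>N$, is $o(1/N)$. Hence $R(P_N)=o_p(N^{-1/2})$. ∎

### C.2. Parts (a) and (c)

The estimating equations separate over strata. Each estimator has the form $\sum_g(n_g/N)H(P^g)$, where $n_g$ and $P^g$ are the size and empirical law of stratum $g$. Here $H$ is a fixed function, homogeneous of degree one and smooth near the within-stratum law $P_0$.

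Since $K\le N^{1-\epsilon}$, with probability tending to one all $n_g$ equal $\{2+o(1)\}N/K$ and all $P^g$ are near $P_0$. We may therefore modify $H$ away from $P_0$ so that it is smooth on the whole simplex.

Put $b(n)=\mathbb EH(P_n)-H(P_0)$, for a sample from $P_0$, and $B_j=\int H_z^{(j)}P_0(dz)$. By (15),
$$b(n-1)-b(n)=\frac n{n-1}\,\mathbb E\int\Big(\frac{H_z^{(2)}}{2n^2}-\frac{H_z^{(3)}}{6n^3}\Big)P_n(dz)+O(n^{-4}),$$
with derivatives evaluated at $P_n$. Summing, and using $b(n)\to0$, gives $b(n)=\{B_2+o(1)\}/(2n)$. If Theorem 1 holds near $P_0$, then $b(n)=\{-B_3+o(1)\}/(12n^2)$ instead.

Given the stratum sizes, the estimator has variance $O(1/N)$. Up to $O_p(N^{-1/2})$, its error in the two cases is therefore
$$\{B_2+o_p(1)\}\frac K{4N}\qquad\text{or}\qquad\{-B_3+o_p(1)\}\frac{K^2}{48N^2}.$$

*Part (c).* Here $w=1$ and $k(z,z')=(2T-1)(2T'-1)k_0(x,x')$, where $k_0(x,x')=1+\frac32xx'$. Dropping the subscript $z$ from the derivatives,
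$$\Xi_z^{(3)}=6\{a^{(1)}a^{(2)}-(a^{(1)})^3\}P_0+3\{2(a^{(1)})^2-a^{(2)}\}(z)\,\delta_z .$$
Integrals containing an odd power of $2T-1$ vanish. Thus (6) and (7) give $a^{(1)}=k(\cdot,z)$ and $a^{(2)}=-2k(z,z)k(\cdot,z)$. The measure $\int\Xi_z^{(3)}P_0(dz)$ consequently has density
$$12\big[k_0(x,x)^2-\mathbb E_{x'}\{k_0(x,x')^2k_0(x',x')\}\big]$$
with respect to $P_0$. At $x=0$ this equals $-12$. Since $\mathbb E(e\mid x)=1\{x=0\}$, we get $B_3=-4$, which proves (c).

*Part (a).* Write $\psi=\rho'$, evaluated where $\psi=1/\pi(x)$. Let $k$ be the kernel of the projection onto $(1,x)$ with weight $-\pi\psi'$, and let $e$ be the residual of $m_1$ from this projection. Differentiating (5) twice, as in Appendix A, gives
$$B_2=\mathbb E\Big(\pi e\,\big[\psi''\,\mathbb E_{x'}\{k(x,x')^2(1/\pi(x')-1)\}+2\psi'(1/\pi-1)k(x,x)\big]\Big).$$
For constant $\pi$ we have $k=k_0/(-\pi\psi')$ and $\mathbb E\{e\,k_0(x,x)\}=-1/3$. Hence
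$$B_2=\tfrac13(\psi-1)(2-\psi\psi''/\psi'^2).$$
This is nonzero for some constant $\pi$, unless $(1/\psi)''=0$ throughout $\{\psi>1\}$.

In the remaining case, an affine change of variable makes $\psi(t)=1/t$ locally. Take $\pi_x=p+\delta x$, with $1/p>1$ in the range of $\psi$ and $\delta\ne0$ small. Let $(d_{-1},d_0,d_1)=(1,-2,1)$. The projection matrix $\Pi_{xx'}=k(x,x')/(3\sqrt{\pi_x\pi_{x'}})$ equals $I-nn^T$ with $n_x=d_x\sqrt{\pi_x/(6p)}$, and $e_x=-d_x\pi_x/(3p)$. Therefore
$$B_2=2\sum_{x,x'}\frac{e_x}{\pi_x}\,(\Pi_{xx'})^2(\pi_x-\pi_{x'})=-\frac{4\delta^2}{9p^2}\ne0 .\qquad∎$$

## D. Proof of Theorem 4

We use moment matching for Poisson mixtures, as in Wu and Yang (2016) and Zeng et al. (2024). Let $Y(0)=0$ and choose $t_1,\dots,t_K\in[1,2]$. In cell $X=l$, give the events $\{T=0\}$, $\{T=1,Y=1\}$ and $\{T=1,Y=0\}$ masses proportional to $1$, $1$ and $t_l$, with a common normalizing constant. Then $\pi\in[2/3,3/4]$, $\zeta^2\le4K/3$ and
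$$\tau=\frac{1+K^{-1}\sum_l(1+t_l)^{-1}}{2+K^{-1}\sum_lt_l}.$$

Let $L=\lceil(\log N)/12\rceil$. Consider two priors under which the $t_l$ are independent and equal to $1+j/L$ with probability $2^{1-L}\binom Lj$. One prior uses the even $j\in\{0,\dots,L\}$ and the other the odd $j$. The difference of their expectations is $2^{1-L}$ times an $L$th finite difference.

For large $N$ the priors have the same mean, while their means of $(1+t)^{-1}$ differ by
$$\frac{2^{1-L}L!\,L^{-L}}{\prod_{j=0}^L(2+j/L)}\ge\tfrac23(6e)^{-L}.$$
This is of larger order than $N^{-1/4}$, because $\log(6e)<3$. Under each prior, $\tau$ is within $O_p(K^{-1/2})$ of the value obtained by substituting the prior means.

Suppose that we observe independent Poisson counts with means $n$, $n$ and $nt_l$ in cell $l$, where $n=N/K$. The total count exceeds $N$ with probability tending to one. A sample of size $N$ can then be extracted from the counts, so it suffices to compare the two Poisson mixtures.

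The $L$th derivative in $t$ of the Poisson$(nt)$ probability vector has $\ell_1$ norm at most $(2n)^L$. The total variation distance between the mixtures is therefore at most $K(n/L)^L$. With $C_2=12e^{24}$, this is at most $K/N^2\to0$. An estimator violating the conclusion would give a test between the mixtures whose two error probabilities sum to less than a constant below one along a subsequence. This is impossible. ∎

## E. Proof of Theorem 7

Let $\hat m_j$ be the least squares fit of $Y$ on $u$ in group $j$ of half $B$, and put $y^B=2(2T-1)(Y-\hat m_T)$. By the definition of the weights, $\tilde\tau$ is the average of
$$\sum_{i\in A}\bar p_i\,y^B(Z_i)+P_A(\hat m_1-\hat m_0) \tag{16}$$
and the same expression with the halves exchanged. Here $P_A$ is the empirical law of half $A$.

By overlap and the matrix Bernstein inequality, $S_j^B\succeq cNI$ with probability tending to one. Let $\bar m_j$ be the conditional mean of $\hat m_j$ given the covariates and treatments in $B$. Least squares is a contraction in the empirical norm, so $\|\bar m_j-m_j\|_2=O_p(d_m)$. The coefficients of $\hat m_j-\bar m_j$ have conditional covariance at most $CI/N$. Hence $\|\hat m_j-m_j\|_2=o_p(1)$, $\|y^B\|_2=O_p(1)$ and $\|y^B\|_4=O_p(\zeta)$.

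Apply Theorem 2(b) to half $A$, conditionally on half $B$. Then (16) equals
$$\tau+(P_A-P)\varphi^B+P\Big[(\pi-\pi_K)\Big\{\frac{m_1-\hat m_1}{\pi_K}+\frac{m_0-\hat m_0}{1-\pi_K}\Big\}\Big]+o_p(N^{-1/2}), \tag{17}$$
where $\varphi^B=w^*e^*+\hat m_1-\hat m_0-\tau$ and $e^*$ is computed from $y^B$.

The population equation reads $P[u(\pi-\pi_K)/\{\pi_K(1-\pi_K)\}]=0$. Thus $\pi_K$ is a projection of $\pi$ with weights bounded above and below, and $\|\pi-\pi_K\|_2\le Cd_\pi$. Splitting $\hat m_j$ into $\bar m_j$ and its centred part shows that the third term of (17) is $O_p(d_\pi d_m+d_\pi N^{-1/2})=o_p(N^{-1/2})$.

The coefficient $\beta^*$ of $2(2T-1)(Y-m_T)$ is zero, so that of $y^B$ is $o_p(1)$. Since the conditional variances are bounded, $\|\varphi^B-\varphi_{eff}\|_2=o_p(1)$. By Chebyshev's inequality we may replace $\varphi^B$ by $\varphi_{eff}$ in (17). Averaging over the two halves proves the theorem. ∎

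In the Hölder example, $\zeta^2=O(K)$, $d_\pi=O(K^{-s/r})$ and $d_m=O(K^{-t/r})$. To verify Assumption 3, apply Lemma 1 to the conditional law in each grid cell, where the dimension and leverage are bounded. Start from the constant fit equal to the value of $\pi$ at the centre of the cell. Its score is $O(K^{-\min(s,1)/r})$, so $\pi_K\to\pi$ uniformly. Assumption 3 therefore holds for large $N$, with $\eta/2$ in place of $\eta$.
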